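# Worst-case limits on approximating Wasserstein singular vectors with trees and low-rank models

Claude

*Autonomous unpublished manuscript*

## Abstract

Wasserstein singular vectors (WSVs) give distances between the samples and between the features of an unlabelled dataset, but they are costly to compute. Tree-WSV replaces them with tree-Wasserstein distances and has been proposed as a low-rank approximation. We determine how accurate such approximations can be in the worst case. Consider data matrices with at most $n$ rows and columns, and an $\ell_1$ regulariser of weight $0\le\tau\le1/2$. The best achievable distortion has order $\min(1/\tau,n)$ for one tree, $\min(1/\tau,\log n)$ for any number of trees, and $\min(1/\tau,\log n/\log r)$ for matrices of rank $r$, where $\log^5n\le r\le n$. For fixed $\tau>0$ and $r=n^{o(1)}$, all three converge to exactly $1+1/(2\tau)$. The total variation distance already guarantees this value, with no learning. We also use locally decodable codes to limit arbitrary summaries that are decoded without the data. For fixed $0<\delta<1$ and large $n$, relative error $(\log n)^{-3/\delta}$ requires $n^{2-\delta}$ bits in the worst case. Even a sufficiently small constant error requires more than $n\,\mathrm{polylog}(n)$ bits. All bounds are unconditional.

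## 1 Introduction

Clustering cells by their genes, or documents by their words, requires a distance between samples. Optimal transport provides one once we know a distance between features, the *ground metric*. Huizing et al. (2022) learn both without labels, by asking that each be the transport distance induced by the other. The solutions are called Wasserstein singular vectors.

Each update of this method solves a transport problem for every pair of samples and every pair of features. Düsterwald et al. (2024) avoid that cost by placing the samples and the features on two trees and learning only the edge weights. Their Tree-WSV algorithm takes cubic time per iteration and performs well experimentally. They interpret it as a low-rank approximation of WSV, and suggest that a better understanding of tree construction and basis selection might improve it. How much accuracy could be gained from better trees, from more trees, or from a different compact model?

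A useful baseline treats all features as equally far apart. Two documents are then compared by the total variation distance between their word counts, so that "boat" is no closer to "ship" than to "cheese". We show that, with fixed $\ell_1$ regularisation, the best trees and the best matrices of subpolynomial rank have asymptotically no better worst-case guarantee than this baseline. This holds even if they are chosen with full knowledge of the exact WSVs.

### 1.1 Previous and related work

**Wasserstein singular vectors:** A *data matrix* $X$ is a non-negative matrix of rank at least two with no zero row or column. Let $a_i$ and $b_k$ be its rows and columns, normalised to sum to one. For a pseudometric $d$, let $\mathcal W_d(\mu,\nu)$ be the least expected value of $d$ over couplings of $\mu$ and $\nu$. By Kantorovich duality, $\mathcal W_d$ is a pseudometric that depends only on $\mu-\nu$. Write $\mathrm{TV}(\mu,\nu)=\frac12\|\mu-\nu\|_1$. If $d\le1$, then $\mathcal W_d\le\mathrm{TV}$.

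We take the norm regulariser of Huizing et al. (2022) to be $\ell_1$. A *WSV pair* consists of pseudometrics $A$ on the rows and $B$ on the columns, each with largest entry 1, such that

$$\lambda_AA_{ij}=\mathcal W_B(a_i,a_j)+\tau\|a_i-a_j\|_1,\qquad \lambda_BB_{kl}=\mathcal W_A(b_k,b_l)+\tau\|b_k-b_l\|_1 \tag{1}$$

for some $\lambda_A,\lambda_B>0$. When $\tau=0$, as in the Tree-WSV equations, we keep only the *leading* solutions, which maximise $\lambda_A\lambda_B$. These include every solution by true metrics. WSV pairs always exist (Appendix A.1), and none of our results needs uniqueness.

Throughout, $0\le\tau\le1/2$, logarithms are natural, and

$$\theta=\frac1{1+2\tau}\ge\frac12,\qquad\beta=1-\theta=\frac{2\tau}{1+2\tau}.$$

With $\kappa_A=\theta\lambda_A$, the first equation in (1) becomes

$$\kappa_AA_{ij}=\theta\,\mathcal W_B(a_i,a_j)+\beta\,\mathrm{TV}(a_i,a_j),\qquad\text{so that }\kappa_A\le1. \tag{2}$$

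The same holds for $B$, with $\kappa_B=\theta\lambda_B$.

**Tree-Wasserstein distance (TWD):** On a tree $\mathcal T$ with edge weights $w_e\ge0$, the transport distance is

$$\mathcal W_{\mathcal T}(\mu,\nu)=\sum_ew_e|\mu(\mathcal T_e)-\nu(\mathcal T_e)|,$$

where $\mathcal T_e$ is the part of the tree below $e$ (Le et al., 2019). It is therefore an $\ell_1$ distance. Lin et al. (2025) also learn a pair of trees through TWD. Auffenberg et al. (2025) study fixed points with other substitutes for the transport distance.

**Embedding transport distances:** A cycle needs linear distortion in a single tree (Rabinovich and Raz, 1998; Gupta, 2001). Averages of TWDs achieve logarithmic distortion for every ground metric (Charikar, 2002; Fakcharoenphol et al., 2004). This is optimal among $\ell_1$ embeddings on the hypercube (Khot and Naor, 2006) and on grids (Gartland et al., 2026).

These lower bounds choose the ground metric freely. In (1), one matrix determines both the histograms and the ground metric, and the regulariser keeps the distortion bounded. We adapt the cycle and the Khot–Naor coset example to this setting, obtain the exact limiting constant, and extend the bound to all low-rank matrices.

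**Low-rank and compressed distances:** Spectral lower bounds on approximate rank are classical (Krause, 1996), and we use one. Jayaram et al. (2026) apply approximate rank to a different similarity between point sets. Our low-rank construction uses the Ramsey chains of Mendel and Naor (2007).

Euclidean metrics of polynomial spread can be approximated with nearly linearly many bits, whereas general metrics need quadratically many (Indyk and Wagner, 2021). Sketching lower bounds for transport (Andoni et al., 2008, 2014) concern encoders that see one histogram at a time. Our encoder may inspect the entire dataset.

**Codes and matchings:** We use Reed–Muller codes (see Yekhanin, 2012) and the codes that Efremenko (2012) built from the set systems of Grolmusz (2000). Briët et al. (2012) used locally decodable codes in a similar spirit, to find copies of $\ell_\infty^N$ in tensor norms. Reading parities from cycles and matchings is an idea from streaming lower bounds (Verbin and Yu, 2011; Bury and Schwiegelshohn, 2015).

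### 1.2 Contributions

For problem (1) with $0\le\tau\le1/2$, we show that:

- Any two-step transport computation appears, up to scale and arbitrarily small error, in every WSV pair of a data matrix of comparable size (Lemma 2.1).
- The optimal worst-case distortion can be determined up to absolute constants for trees, forests and matrices of rank $r\ge\log^5n$. For fixed $\tau>0$ and $r=n^{o(1)}$, its limit is exactly the total variation guarantee (Theorem 2.3).
- Summaries decoded without the data need nearly quadratic size at inverse polylogarithmic error, in the worst case (Theorem 2.5).

## 2 Limits of unsupervised tree-Wasserstein ground metric learning

We state all results for the sample metric $A$. Transposing $X$ gives them for $B$.

### 2.1 Transport computations can be planted in WSVs

The two equations in (1) depend on each other, which makes examples hard to design. We first remove this circularity.

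A *cascade* consists of disjoint finite layers $V_0,V_1,V_2$, with $|V_0|\ge2$, and a histogram $p_x$ on $V_{t-1}$ for each $x\in V_t$, $t\ge1$. Set $d_0(x,y)=1$ for distinct $x,y\in V_0$, and define

$$d_t(x,y)=\theta\,\mathcal W_{d_{t-1}}(p_x,p_y)+\beta\,\mathrm{TV}(p_x,p_y),\qquad x,y\in V_t. \tag{3}$$

Thus $d_1(x,y)=\mathrm{TV}(p_x,p_y)$, and every $d_t$ is at most 1.

**Lemma 2.1.** *For every cascade and every $\varepsilon>0$, there are a data matrix $X$ and a scale $\sigma>0$, with $\sigma=1$ if $\tau>0$, such that:*

1. *$X$ has at most $|V_0|+|V_2|+3$ rows and $|V_0|+|V_1|+3$ columns.*
2. *Its rows include $V_2$, its columns include $V_1$, and $a_x=p_x$ for $x\in V_2$.*
3. *Every WSV pair satisfies $|A_{xy}/\sigma-d_2(x,y)|\le\varepsilon$ for all $x,y\in V_2$.*

**Proof:** *Appendix A.* ∎

### 2.2 Trees and low-rank models share the worst case of total variation

The *fidelity* of a matrix $M$ to $A$ is the largest $f\in[0,1]$ such that $fA\le tM\le A$ entrywise for some $t\ge0$. Its reciprocal is the usual distortion.

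**Proposition 2.2.** *Let $(A,B)$ be a WSV pair and $0\le g\le1$. Suppose that $g\,\mathcal W_B(a_i,a_j)\le\widetilde W_{ij}\le\mathcal W_B(a_i,a_j)$ for all $i,j$. Then $\beta\,\mathrm{TV}+\theta\widetilde W$ has fidelity at least $\beta+\theta g$. In particular, $\mathrm{TV}$ alone has fidelity at least $\beta$.*

**Proof:** Fix $i,j$, and put $v=\mathrm{TV}(a_i,a_j)$ and $w=\mathcal W_B(a_i,a_j)\le v$. The proposed entry lies between $\beta v+\theta gw$ and $\beta v+\theta w=\kappa_AA_{ij}$. Moreover,

$$\beta v+\theta gw-(\beta+\theta g)(\beta v+\theta w)=\beta\theta(1-g)(v-w)\ge0.\qquad∎$$

We compare this baseline with four classes of approximations.

- **Tree:** the path metric of a weighted tree whose leaves are the samples, or the TWD between samples on a weighted tree whose leaves are the features. This covers Tree-WSV for every choice of trees, bases and meta-iterations.
- **Forest:** a sum of any number of matrices from the tree class.
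- **Hilbert:** $M_{ij}=\|\varphi_i-\varphi_j\|_2^2$ for arbitrary vectors $\varphi_i$. A finite $\ell_1$ distance is a non-negative combination of cuts, so this class contains all $\ell_1$ distances, including all forests.
- **Rank $r$:** any real matrix of rank at most $r$.

For each class, take the supremum of the fidelity over its members. Let $F(n)$ be the infimum of this quantity over all data matrices with at most $n$ rows and at most $n$ columns, and over their WSV pairs.

**Theorem 2.3.** *There are absolute constants $c,C,n_0>0$ such that the following hold for all $n\ge n_0$ and $0\le\tau\le1/2$.*

*(a) For one tree,*
$$\beta+\frac1{2n}\le F_{\rm tree}(n)\le\beta+\frac7n.$$

*(b) With $\rho=1/\log n$,*
$$\beta+c\rho\le F_{\rm forest}(n)\le F_{\rm Hilbert}(n)\le\beta+C\rho\log^2(4+\beta/\rho).$$

*(c) For $\log^5n\le r\le n$, with $\rho=\log r/\log n$,*
$$\beta+c\rho\le F_{{\rm rank}\,r}(n)\le\beta+C\rho\log(4+\beta/\rho).$$

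*The examples giving the upper bounds work for all of their WSV pairs.*

**Proof:** *Section 3 and Appendix B.* ∎

Since $\rho\log^2(4+\beta/\rho)=O(\rho+\beta)$ and $\tau\le\beta\le2\tau$, the optimal worst-case distortions are as follows.

| Model | Distortion, uniformly for $0\le\tau\le1/2$ | Limit for fixed $\tau>0$ |
|---|---|---|
| One tree | $\Theta(\min(1/\tau,\,n))$ | $1+1/(2\tau)$ |
| Forest or Hilbert | $\Theta(\min(1/\tau,\,\log n))$ | $1+1/(2\tau)$ |
| Rank $r\in[\log^5n,\,n]$ | $\Theta(\min(1/\tau,\,\log n/\log r))$ | $1+1/(2\tau)$ if $r=n^{o(1)}$ |

Polynomial rank is therefore both necessary and sufficient to improve on fidelity $\beta$ by a constant margin. The constructions behind the left-hand inequalities start from the exact $B$. They describe what the models can express and do not give faster algorithms.

### 2.3 Accurate summaries of WSVs need nearly quadratic size

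A model with few parameters need not have low rank, so Theorem 2.3 leaves room for other compact approximations. To limit these, we show that transport can measure matchings.

**Lemma 2.4.** *Let $G$ be a bipartite graph with non-empty sides $P$ and $Q$, in which each vertex of $Q$ has degree at most $\Delta$, where $\Delta\ge1$. There are cascade layers $V_0,V_1$, both copies of $P\cup Q$, with the following property. If $x,y\in V_2$ satisfy $p_x-p_y=(\mathbf 1_S-\mathbf 1_{S'})/Z$ for some $S\subseteq P$, $S'\subseteq Q$ and $Z>0$, then*

$$d_2(x,y)=\frac1Z\Big(|S|-\frac\theta\Delta\,\mathrm{mm}(S,S')\Big),$$

*where $\mathrm{mm}(S,S')$ is the size of a maximum matching between $S$ and $S'$.*

**Proof:** For $u\in P$, let $p_u=\delta_u$. For $v\in Q$, let $p_v$ put mass $1/\Delta$ on each neighbour of $v$ and the remainder on $v$. Then $d_1(u,v)$ is $1-1/\Delta$ if $uv$ is an edge, and 1 otherwise. Necessarily $|S|=|S'|$. By Birkhoff's theorem, $Z\,\mathcal W_{d_1}(p_x,p_y)$ is the least cost of a bijection $S\to S'$, which is $|S|-\mathrm{mm}(S,S')/\Delta$. Finally, $\mathrm{TV}(p_x,p_y)=|S|/Z$. ∎

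We will store a codeword in one sample and a choice of message bit in another. The maximum matching between them then decodes that bit many times in parallel, so the bit has a noticeable effect on their distance.

An *$s$-bit summary* consists of an encoder from data matrices to $\{0,1\}^s$ and a decoder from $\{0,1\}^s$ to matrices. Neither has any limit on its running time, but the decoder does not see $X$. The summary is *$\varepsilon$-accurate* on $X$ if its output $M$ has fidelity at least $1-\varepsilon$ to $A$, for some WSV pair. When $\tau>0$, we also accept an output whose root-mean-square entrywise error is at most $\varepsilon$. This is the normalised form of the Frobenius error reported by Düsterwald et al. (2024).

**Theorem 2.5.** *Let $0\le\tau\le1/2$. Suppose an $s$-bit summary is $\varepsilon$-accurate on every data matrix with at most $n$ rows and at most $n$ columns.*

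*(a) If $0<\delta<1$, $\varepsilon\le(\log n)^{-3/\delta}$ and $n\ge n_0(\delta)$, then $s\ge n^{2-\delta}$.*

*(b) If $\varepsilon\le10^{-9}$ and $n$ is sufficiently large, then for an absolute constant $c>0$,*
$$s\ge n\exp\Big(c\,\frac{(\log\log n)^2}{\log\log\log n}\Big).$$

**Proof:** *Appendix C.* ∎

The exponent 2 is optimal for the Frobenius criterion, since rounding $A$ takes $O(n^2\log(1/\varepsilon))$ bits. By comparison, random projection and rounding store any Hilbert-class matrix with entries at most 1 in $n\,\mathrm{poly}(\log n,1/\varepsilon)$ bits, with entrywise error $\varepsilon$. At $\varepsilon=(\log n)^{-3/\delta}$, WSVs can thus carry almost $n$ times as much information as any forest.

Part (a) also gives a Frobenius bound on rank. Rounding a singular value decomposition stores a rank-$r$ approximation in $O(nr\log n)$ bits. For $\tau>0$, root-mean-square error $\frac12(\log n)^{-3/\delta}$ therefore requires $r=\Omega(n^{1-\delta}/\log n)$ in the worst case.

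## 3 Results on a toy dataset

We prove the upper bound in Theorem 2.3(a) using translated histograms on a circle.

### 3.1 Dataset construction

Let $k=\lfloor(n-3)/6\rfloor$, and let all three layers be copies of $\mathbb Z_{3k}$. For $u\in V_1$, take $p_u$ uniform on $\{u+1,\dots,u+k\}$. For $y\in V_2$, take $p_y=\delta_y$. Writing $\mathrm{dist}$ for cyclic distance, we get

$$d_2(y,z)=\beta+\theta\min\{1,\mathrm{dist}(y,z)/k\}\qquad(y\ne z).$$

Lemma 2.1 plants this metric, with any error $\varepsilon>0$, in a matrix with at most $n$ rows and columns.

### 3.2 Results

Let $M$ belong to the tree class, scaled so that $fA/\sigma\le M\le A/\sigma$. The rows in $V_2$ are point masses. Hence the restriction of $M$ to $V_2$ is a path metric on a tree, even when $M$ is a TWD. Consecutive points are at tree distance at most $\ell=\beta+\theta/k+\varepsilon$.

For $t=0,1,2$, take the union of the tree paths between consecutive points of the arc $\{tk,\dots,(t+1)k\}$. These three subtrees intersect pairwise, so they share a vertex $o$ by the Helly property of trees. Each arc therefore contains a point $y_t$ within tree distance $\ell/2$ of $o$.

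The three gaps $y_1-y_0$, $y_2-y_1$ and $3k+y_0-y_2$ lie in $[0,2k]$ and sum to $3k$. The largest lies in $[k,2k]$, so its endpoints have $d_2=1$. Their tree distance is at most $\ell$, which gives $f(1-\varepsilon)\le\ell$. Letting $\varepsilon\to0$,

$$F_{\rm tree}(n)\le\beta+\theta/k\le\beta+7/n\qquad(n\ge56).\qquad∎$$

This bound matters at practical sizes. Düsterwald et al. (2024) report results on up to 7000 samples and use $\tau=0.001$ for their entropic baseline. With $n=7000$ and this $\tau$, every tree has distortion above 350 on our example, once $\varepsilon$ is small. Total variation never exceeds 501.

## 4 Conclusions and perspectives

Better trees can raise the worst-case fidelity of Tree-WSV by only $O(1/n)$ above the total variation guarantee. With fixed $\ell_1$ regularisation, the gain also vanishes for forests and for subpolynomial rank. When $\tau$ is very small, forests do help: they lower the optimal distortion from order $n$ to order $\log n$.

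These results are consistent with good performance on genomic data. Our examples have row sums of very different sizes, and accurate clustering need not require accurate WSVs. The results do show that stronger guarantees for these models must assume something about the data.

Two quantitative questions remain. One is whether the logarithmic factors in the second-order terms of Theorem 2.3 are needed. The other is whether constant error already forces $n^{1+\Omega(1)}$ bits.

## A Proof of Lemma 2.1

### A.1 Existence and a spectral bound

Let $\tau>0$. Divide each right-hand side of (1) by its largest entry, which is positive because $X$ has rank at least two. This defines a continuous self-map of the compact convex set of pairs of pseudometrics bounded by 1. Brouwer's theorem gives a WSV pair (compare Huizing et al., 2022, Theorem 2.3).

Next we use a standard eigenfunction argument (see Ollivier, 2009). Let

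$$\widehat X_{ik}=\frac{X_{ik}}{\sqrt{(\sum_lX_{il})(\sum_jX_{jk})}}.$$

Its largest singular value is 1, with singular vectors given by the square roots of the row and column sums. Let $s_2>0$ be its second singular value. Dividing the second pair of singular vectors entrywise by the first gives non-constant vectors $u,v$ with

$$\langle a_i,v\rangle=s_2u_i,\qquad\langle b_k,u\rangle=s_2v_k.$$

If $A_{ij}=0$, then $a_i=a_j$ and so $u_i=u_j$. The Lipschitz constant $\mathrm{Lip}_A(u)$ is therefore finite and positive, and so is $\mathrm{Lip}_B(v)$. Now

$$s_2|u_i-u_j|\le\mathrm{Lip}_B(v)\,\mathcal W_B(a_i,a_j)\le\mathrm{Lip}_B(v)\,\lambda_AA_{ij}.$$

Thus $s_2\mathrm{Lip}_A(u)\le\lambda_A\mathrm{Lip}_B(v)$. Multiplying by the symmetric inequality gives

$$\lambda_A\lambda_B\ge s_2^2. \tag{4}$$

A subsequential limit as $\tau\to0$ solves (1) with $\tau=0$ and satisfies (4). By compactness, leading solutions exist, and they satisfy (4) too.

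Finally, let $\tau=0$ and let $(A,B)$ be a solution by true metrics. For another solution $(A',B')$, let $t$ be least with $A'\le tA$. Applying the two monotone maps in (1) gives $\lambda_A'\lambda_B'A'\le t\lambda_A\lambda_BA$. Minimality of $t$ shows that $(A,B)$ is leading.

### A.2 The data matrix

If $\tau>0$, put $L=2$ and $\sigma=1$.

If $\tau=0$, we first add two layers below the cascade. Write $V_0=\{1,\dots,v\}$. The new bottom layer has two points. The next is $\{0,\dots,v\}$, with $p_j=(1-j/v,\,j/v)$, so its metric is $|j-j'|/v$. To $i\in V_0$ assign the histogram $(\mathbf 1+\delta_i-\delta_{i-1})/(v+1)$ on this layer.

Two of these histograms have distribution functions that differ by $1/(v+1)$ on two intervals of length $1/v$, and agree elsewhere. Their transport distance is thus $\sigma=2/(v(v+1))$. Renumber the layers $V_0,\dots,V_L$, with $L=4$. By homogeneity, the new $d_4$ equals $\sigma$ times the original $d_2$.

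In both cases it remains to approximate $d_L$ on $V_L$. Add a copy $V_{-1}$ of $V_0$. For $x$ in either of these two layers, let $p_x$ be the point mass at its copy in the other.

The even layers index the rows of $X$, and the odd layers index its columns. For $t\ge0$, $x\in V_t$ and $y\in V_{t-1}$, set the entry joining $x$ and $y$ to $\eta^tp_x(y)$, where $\eta>0$ is small. All other entries are zero. This is a data matrix, since it has no zero row or column and contains an identity block on $V_0\times V_{-1}$. Properties 1 and 2 hold by construction.

### A.3 Its singular vectors

Put $\zeta=\eta\max_t|V_t|$. For $t\ge0$, a point $x\in V_t$ has total weight $\eta^t$ towards $V_{t-1}$ and at most $\eta^t\zeta$ towards $V_{t+1}$. Its normalised row or column is therefore within total variation $\zeta$ of $p_x$. For $x\in V_{-1}$ it equals $p_x$.

Fix a WSV pair. Write $(d,\kappa)$ for $(A,\kappa_A)$ on rows and for $(B,\kappa_B)$ on columns. By (2) and the triangle inequality, any two rows or two columns satisfy

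$$\big|\kappa\,d(x,y)-\theta\,\mathcal W_d(p_x,p_y)-\beta\,\mathrm{TV}(p_x,p_y)\big|\le2\zeta. \tag{5}$$

Set $\xi=2\zeta/\beta$ if $\tau>0$, and $\xi=12\zeta$ if $\tau=0$. We claim that

$$\kappa_A,\kappa_B\ge1-\xi,\qquad d(x,y)\ge1-\xi\quad\text{for distinct }x,y\in V_0. \tag{6}$$

**Case 1, $\tau>0$:** Let $g$ be the least value of $d$ on distinct pairs within $V_0$ or within $V_{-1}$. For every such pair, (5) gives $\kappa\,d(x,y)\ge\theta g+\beta-2\zeta$. At a minimising pair this implies $g\ge\theta g+\beta-2\zeta$, so $g\ge1-\xi$. Substituting back gives $\kappa\,d(x,y)\ge1-\xi$ on both layers. Both factors are at most 1, which proves (6).

**Case 2, $\tau=0$:** The block of $\widehat X$ on $V_0\times V_{-1}$ is a $2\times2$ diagonal matrix with diagonal entries at least $(1+\zeta)^{-1/2}$. Singular value interlacing gives $s_2^2\ge1-\zeta$. Since $\kappa_A,\kappa_B\le1$, inequality (4) shows that both are at least $1-\zeta$. Then (5) yields

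$$d(x,y)\le\mathbb E\,d(x',y')+3\zeta$$

for independent $x'\sim p_x$ and $y'\sim p_y$. Start from two rows at distance 1 and apply this four times. Both walks end in the two-point set $V_0$, whose points are therefore at distance at least $1-12\zeta$. This proves (6).

Let $e_t$ be the maximum of $|d-d_t|$ on $V_t\times V_t$. Then $e_0\le\xi$. Changing a cost by at most $e_{t-1}$ changes the transport distance by at most $e_{t-1}$. Hence (3), (5) and (6) give $e_t\le e_{t-1}+2\zeta+\xi$, and so $e_L\le9\xi$. Choosing $\eta$ with $9\xi\le\sigma\varepsilon$ proves property 3. ∎

## B Proof of Theorem 2.3

### B.1 Approximations that attain the left-hand bounds

We apply Proposition 2.2 three times. Embedding theorems are applied to pseudometrics after merging points at distance zero.

**One tree:** Let $\mathcal T$ be a minimum spanning tree of $B$. Every edge on the path from $k$ to $l$ has length at most $B_{kl}$, so $B\le d_{\mathcal T}\le nB$. Multiply its weights by $\theta/n$, and move each feature to a new pendant edge of length $\beta/2$. The resulting TWD is $\beta\,\mathrm{TV}+\theta\mathcal W_{\mathcal T}/n$. Its fidelity is at least $\beta+\theta/n$.

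**Forests:** Fakcharoenphol et al. (2004) give a random tree with $d_{\mathcal T}\ge B$ and $\mathbb E\,d_{\mathcal T}\le C_1(\log n)B$. By Carathéodory's theorem we may take its distribution to be finitely supported. Evaluating each tree cost on a coupling that is optimal for $B$ gives the second inequality in

$$\mathcal W_B\le\mathbb E\,\mathcal W_{\mathcal T}\le C_1(\log n)\mathcal W_B.$$

The first follows from $d_{\mathcal T}\ge B$. Since $\mathrm{TV}$ is the TWD of a star, Proposition 2.2 gives a forest with $g=1/(C_1\log n)$.

**Rank $r$:** We use two published facts.

(i) For an $\ell_1$ distance matrix $D$ on at most $n$ points and $0<\varepsilon\le1/2$, some matrix of rank $O(\varepsilon^{-2}\log n)$ lies between $(1-\varepsilon)D$ and $D$. Indeed, $D$ is squared Euclidean, so Johnson and Lindenstrauss (1984) applies, and squared distances in $\mathbb R^h$ have rank at most $h+2$.

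(ii) For a metric $w$ on at most $n$ points and $K\ge1$, there are a partition into at most $Kn^{1/K}$ sets $Y_t$ and ultrametrics $u_t\ge w$ on the whole space, such that $u_t(i,j)\le C_2K\,w(i,j)$ whenever $i\in Y_t$ (Mendel and Naor, 2007, Lemma 4.2).

Apply (ii) to $w(i,j)=\mathcal W_B(a_i,a_j)$ with $K=2/\rho$. There are $O(\sqrt r\log n)$ parts. Ultrametrics are tree metrics, so (i) with $\varepsilon=1/2$ replaces each $u_t$ by a matrix $\widetilde u_t$ of rank $O(\log n)$.

For $i\in Y_t$, let row $i$ of $\widetilde W$ be row $i$ of $\widetilde u_t/(C_2K)$. Then $\widetilde W$ has rank $O(\sqrt r\log^2n)$, and $gw\le\widetilde W\le w$ with $g=\rho/(4C_2)$.

Now approximate $\mathrm{TV}$ by (i) with $\varepsilon=g/4$, using rank $O(\log^3n)$. The combined matrix has fidelity at least

$$(1-g/4)(\beta+\theta g)\ge\beta+g/4.$$

Its rank is at most $r$ for large $n$, because $r\ge\log^5n$.

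### B.2 A dataset that forces the right-hand bounds

Section 3 covers (a). For (b) and (c), let $\rho$ be as stated, and put

$$\Lambda=\log(4+\beta/\rho),\qquad q=\lceil10\Lambda\rceil=O(\log\log n),\qquad\omega=e^{-\Lambda}.$$

Then $\omega\le1/4$ and $\omega\beta\le\rho$. Let $k$ be the largest even integer with $2^k\le n/2$, and write $|\cdot|$ for Hamming weight.

At most $2^{0.47k}$ vectors in $\mathbb F_2^k$ have weight at most $k/10$. A union bound over a random matrix therefore gives $H\in\mathbb F_2^{(k/2)\times k}$ with $|H^\top z|>k/10$ for every $z\ne0$. In particular, $H$ has full row rank.

**The cascade:** Let

$$V_0=(\{1,\dots,k\}\times\mathbb F_2)^q,\qquad V_1=\mathbb F_2^k,\qquad V_2=\mathbb F_2^{k/2}.$$

For $u\in V_1$, let $p_u$ be the law of $(i_1,u_{i_1},\dots,i_q,u_{i_q})$ for independent uniform indices. Then

$$d_1(u,v)=\phi(|u-v|),\qquad\phi(t)=1-(1-t/k)^q\le qt/k.$$

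For $y\in V_2$, let $p_y$ be uniform on the coset $\{u:Hu=y\}$, following Khot and Naor (2006). Let $\ell(y)$ be the least weight in that coset. Translating by a shortest vector is an optimal coupling of two cosets, because $\phi$ is increasing. Hence

$$d_2(y,z)=\beta+\theta\,\phi(\ell(y-z))\qquad(y\ne z).$$

Plant this cascade with error $2^{-k}$. Since $|V_0|=(2k)^q=n^{o(1)}$, the matrix has at most $n$ rows and columns for large $n$.

**Near and far pairs:** A *far* pair consists of two independent uniform points of $V_2$. A *near* pair is $(y,y+He)$, where $y$ is uniform and $e$ has independent Bernoulli$(p)$ coordinates, with $p\le1/2$ chosen below.

A far pair has $\ell(y-z)>k/10$ except with probability at most $2^{-0.03k}$. In that event, $d_2(y,z)\ge1-e^{-q/10}\ge1-\omega$. A near pair has $\mathbb E\,d_2\le\beta+qp$.

Suppose $fA\le M\le A$, and let $M'$ be the $V_2$ block of $M/\sigma$. Its entries lie in $[0,2]$. As $2^{-0.03k}=O(\rho)$,

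$$\mathbb E_{\rm far}M'\ge f(1-\omega)-O(\rho),\qquad\mathbb E_{\rm near}M'\le\beta+qp+O(\rho). \tag{7}$$

Let $N=|V_2|$, and let $\Pi$ be the transition matrix of $y\mapsto y+He$. The characters of $V_2$ diagonalise $\Pi$, with eigenvalues $(1-2p)^{|H^\top z|}$. Therefore

$$\|\Pi-\mathbf 1\mathbf 1^\top/N\|_{\rm op}\le\chi:=e^{-pk/5}. \tag{8}$$

**Hilbert class:** Write $M'_{yz}=\|\varphi_y-\varphi_z\|^2$ with $\mathbb E\varphi_y=0$. Then $\mathbb E_{\rm far}M'=2\mathbb E\|\varphi_y\|^2$, and (8) gives

$$\mathbb E_{\rm near}M'=2\mathbb E\|\varphi_y\|^2-2\mathbb E\langle\varphi_y,(\Pi\varphi)_y\rangle\ge(1-\chi)\,\mathbb E_{\rm far}M'.$$

Take $p=5\Lambda/k$, so that $\chi=\omega$ and $qp=O(\rho\Lambda^2)$. By (7), $f(1-\omega)^2\le\beta+O(\rho\Lambda^2)$. Since $(1-\omega)^{-2}\le1+4\omega$ and $\omega\beta\le\rho$, we obtain $f\le\beta+O(\rho\Lambda^2)$. This proves (b).

**Rank $r$:** The nuclear norm satisfies $\|M'\|_*\le\sqrt r\,\|M'\|_F\le2\sqrt r\,N$. By (8),

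$$\mathbb E_{\rm far}M'-\mathbb E_{\rm near}M'=\frac1N\big\langle M',\,\mathbf 1\mathbf 1^\top/N-\Pi\big\rangle\le2\sqrt r\,\chi.$$

Take $p=10(\log r)/k=\Theta(\rho)$. If $p>1/2$, then $\rho$ is bounded below and (c) is trivial for large $C$. Otherwise $\chi=r^{-2}$, so $2\sqrt r\,\chi=O(\rho)$. Now (7) gives $f(1-\omega)\le\beta+O(\rho\Lambda)$, and hence $f\le\beta+O(\rho\Lambda)$. ∎

## C Proof of Theorem 2.5

Once the layers $V_0,V_1$ are fixed, $d_2$ depends only on two histograms on $V_1$. An *$(N,\gamma)$-encoding* consists of such layers, each of size at most $n/4$, and histograms $\mu_z,\nu_j$ on $V_1$ with

$$d_2(\mu_z,\nu_j)=\alpha-\gamma z_j\qquad\text{for all }z\in\{0,1\}^N,\ 1\le j\le N.$$

Here $\alpha$ does not depend on $z$ or $j$, and $0<\gamma\le1$.

### C.1 Encodings force large summaries

Put $R=\lfloor n/4\rfloor$. We claim that, for large $n$, an $(N,\gamma)$-encoding with $N\le R$ and $\varepsilon\le\gamma/100$ forces

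$$s\ge RN/6. \tag{9}$$

For $Y\in\{0,1\}^{R\times N}$, let $V_2$ consist of $\mu_z$ for each row $z$ of $Y$, together with $\lfloor R/N\rfloor$ copies of each $\nu_j$. Plant this cascade with error $\gamma/4$, ordering the rows in the same way for every $Y$. The resulting matrix $X^Y$ has at most $n$ rows and columns. In each of its WSV pairs, the entries of $A/\sigma$ that correspond to $Y_{ij}$ are within $\gamma/4$ of $\alpha-\gamma Y_{ij}$.

A Hamming ball of radius $RN/4$ contains at most $2^{0.82RN}$ binary matrices. Greedy selection thus gives at least $2^{0.18RN}$ matrices at pairwise Hamming distance at least $RN/4$. Keep those with the most common number of ones, and call this family $\mathcal Y$. We show that one output $M$ can serve at most one member of $\mathcal Y$ under each accuracy criterion.

**Fidelity:** After scaling, the relevant entries of $M$ lie between $A/\sigma-2\varepsilon$ and $A/\sigma$. Since $2\varepsilon<\gamma/2$, every entry with $Y_{ij}=1$ is smaller than every entry with $Y_{ij}=0$. The number of ones is fixed, so $M$ determines $Y$.

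**Frobenius error:** Here $\sigma=1$. For two members of $\mathcal Y$, the sample metrics differ by at least $\gamma/2$ in at least $(RN/4)\cdot R/(2N)=R^2/8$ entries. Their Frobenius distance is at least $\gamma R/\sqrt{32}>2\varepsilon n$, so $M$ cannot be within $\varepsilon n$ of both.

It follows that $2^{s+1}\ge|\mathcal Y|\ge2^{0.18RN}/(RN+1)$, which gives (9).

### C.2 Proof of part (a)

**The code:** Let $q\ge4$ be a power of two and let $h\ge2$. Put $\Omega=\mathbb F_q^h$, $K=q^h$ and $D=\log_2K$. Polynomials of total degree at most $q-2$ form a space of functions on $\Omega$ of dimension

$$N=\binom{q-2+h}h\ge(q/h)^h.$$

So there is a set $J\subseteq\Omega$ of size $N$ on which their values can be prescribed freely. For $z\in\{0,1\}^J$, let $F_z$ be such a polynomial with $F_z|_J=z$. Put $c_z=\psi\circ F_z$, where $\psi:\mathbb F_q\to\mathbb F_2$ is $\mathbb F_2$-linear and $\psi(1)=1$.

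A univariate polynomial of degree at most $q-2$ sums to zero over $\mathbb F_q$. In characteristic two, this gives

$$\sum_{t\in\mathbb F_q\setminus\{0\}}c_z(j+tv)=z_j\qquad(j\in J,\ v\ne0). \tag{10}$$

Let $g$ generate $\mathbb F_q^\times$, and set $\pi_j(x)=gx+(1+g)j$. Apart from the fixed point $j$, the orbits of $\pi_j$ are exactly the punctured lines in (10). There are $L=(K-1)/(q-1)\ge K/q$ of them.

**A directed graph:** Fix a basis $e_1,\dots,e_D$ of $\Omega$ over $\mathbb F_2$. The *states* are the triples $(t,x,a)\in\mathbb Z_{D+1}\times\Omega\times\mathbb F_2$. For each label $b\in\mathbb F_2$, include the arcs

$$(0,x,a)\to(1,\,gx,\,a+b),\qquad(t,x,a)\to(t+1,\,x+be_t,\,a)\quad(1\le t\le D).$$

Call these arcs *moves*. For each $x$, also include a *probe* $(0,x,1)\to(0,x,0)$. There are $E=(4D+5)K$ arcs, and every state has in-degree at most 3.

Form a bipartite graph with vertices $m^+\in P$ and $m^-\in Q$ for each arc $m$. Join $m_1^+$ to $m_2^-$ whenever $m_1$ ends where $m_2$ starts. Also join $m^+$ to $m^-$ for every move, but not for probes. Lemma 2.4 applies with $\Delta=4$. This graph depends on neither $z$ nor $j$.

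**The histograms:** Let $U_z$ contain the move labelled $c_z(x)$ out of each state $(0,x,a)$. Let $U'_j$ contain, out of each state $(t,x,a)$ with $1\le t\le D$, the move labelled by the $t$-th coordinate of $(1+g)j$. Add to $U'_j$ the probe at one point of each punctured line through $j$.

For a set $U$ of arcs, put $\chi(U)=\mathbf 1_{U^+}-\mathbf 1_{U^-}$. Define

$$\mu_z=\frac{\mathbf 1+\chi(U_z)}{2E},\qquad\nu_j=\frac{\mathbf 1-\chi(U_j')}{2E}.$$

Both are probability vectors on $P\cup Q$. The sets $U_z$ and $U'_j$ are disjoint, so $\mu_z-\nu_j=\chi(U)/(2E)$ for $U=U_z\cup U'_j$. The size $|U|=2(D+1)K+L$ does not depend on $z$ or $j$.

**The matching:** The moves in $U$ define a permutation of the states. In $D+1$ steps, it sends

$$(0,x,a)\mapsto(0,\,\pi_j(x),\,a+c_z(x)).$$

Each of its cycles therefore belongs to one orbit of $\pi_j$. Group the arcs of $U$ by these orbits. Different groups share no state, so the matching problem splits over the groups.

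The group of the fixed point has no probe, and the edges $m^+m^-$ match it perfectly. Every other group has exactly one probe, say at $x$, and these edges match all its vertices except the two that belong to the probe.

Such a group has a perfect matching exactly when its probe lies on a directed cycle in $U$. Given a cycle, match consecutive arcs along it and use $m^+m^-$ elsewhere. Conversely, a perfect matching defines a permutation of the arcs, and its cycle through the probe is a closed directed walk.

So we need to know whether the moves in $U$ lead from $(0,x,0)$ to $(0,x,1)$. They return to a state $(0,x,\cdot)$ exactly once per traversal of the punctured line. By (10), each traversal adds $z_j$ to the last coordinate. The required path therefore exists if and only if $z_j=1$, and

$$\mathrm{mm}(U^+,U^-)=|U|-L+Lz_j.$$

Provided $2E\le n/4$, Lemma 2.4 gives an $(N,\gamma)$-encoding with

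$$\gamma=\frac{\theta L}{8E}\ge\frac1{16q(4D+5)}.$$

**Parameters:** Let $q$ be the least power of two that is at least $(\log n)^{2/\delta}$. Let $h$ be largest with $2E\le n/4$. For large $n$,

$$2\le h\le\log n\le q^{\delta/2},\qquad K\ge\frac{c\,n}{q\log n},\qquad K^{1-\delta/2}\le N\le K\le R.$$

Also $\gamma\ge c(\log n)^{-1-2/\delta}$. Since $\delta<1$, this exceeds $100(\log n)^{-3/\delta}$ for large $n$. Now (9) gives $s\ge n^{2-\delta/2-o(1)}\ge n^{2-\delta}$. ∎

### C.3 Proof of part (b)

Grolmusz (2000) shows that, for large $h$, there are at least $\exp(c\log^2h/\log\log h)$ vectors $u_j\in\mathbb Z_6^h$ such that $\langle u_i,u_j\rangle=0$ if and only if $i=j$. Take $h=\lfloor\frac13\log_6n\rfloor$, and keep $N=\lfloor\exp(c\log^2h/\log\log h)\rfloor=n^{o(1)}$ of them. Put $\Omega=\mathbb Z_6^h$ and $K=6^h\le n^{1/3}$.

**The code:** The element 3 has order 6 in $\mathbb F_7^\times$. Following Efremenko (2012), define

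$$c_z(x)=\sum_iz_i\,3^{\langle u_i,x\rangle}\in\mathbb F_7.$$

Summing geometric series gives

$$\sum_{t\in\mathbb Z_6}c_z(x+tu_j)=6z_j\,3^{\langle u_j,x\rangle}, \tag{11}$$

which is zero exactly when $z_j=0$.

**The graph:** Let $\Gamma$ be the set of the $7^5$ vectors $w\in\mathbb F_7^{\mathbb Z_6}$ whose coordinates sum to zero. Put $P=\Gamma\times\mathbb Z_6\times\Omega\times\mathbb F_7$. Let $Q$ consist of $\{1,\dots,N\}\times\Gamma\times\Omega$ and $5\cdot7^5K$ isolated vertices. Join

$$(j,w,x)\in Q\quad\text{to}\quad(w,\,t,\,x+tu_j,\,a)\in P\qquad\text{for all }t\in\mathbb Z_6,\ a\ne w_t.$$

Then $\Delta=36$, and $|P\cup Q|\le n/4$ for large $n$.

Let $S_z$ be the set of all vertices $(w,t,x,c_z(x))$. Let $S'_j$ consist of all vertices $(j,w,x)$ and the $5\cdot7^5K$ isolated vertices of $Q$. Both sets have size $6\cdot7^5K$. Take $\mu_z$ and $\nu_j$ uniform on them.

**The matching:** For fixed $j$, the vertices $(j,w,x)$ have disjoint neighbourhoods. Such a vertex has no neighbour in $S_z$ exactly when $w_t=c_z(x+tu_j)$ for all $t$. By (11), for each $x$ this happens for one $w\in\Gamma$ if $z_j=0$, and for none if $z_j=1$. Hence

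$$\mathrm{mm}(S_z,S'_j)=K(7^5-1+z_j).$$

Lemma 2.4 gives an $(N,\gamma)$-encoding with $\gamma=\theta/(216\cdot7^5)>10^{-7}$. For $\varepsilon\le10^{-9}$, inequality (9) gives $s\ge RN/6$. Since $\log h\sim\log\log n$, this is the stated bound after decreasing $c$. ∎
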